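# Joint Sink Mobility and Routing in Unit Disk Sensor Networks: Near-Optimal Lifetime with $(1+\epsilon)m$ Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Hubaux formulated the problem of maximizing the lifetime of an $n$-node sensor network by moving $m$ sinks among finitely many locations, which include the nodes. They stated an approximation ratio arbitrarily close to 3. We show that, unless P = NP, even the ratio $n^{1-\eta}$ is unattainable for any fixed $\eta>0$, already for identical nodes forming a unit disk graph. We then show that a few spare sinks remove this obstacle. For connected unit disk networks with a bounded ratio of reception to transmission energy, and for any fixed $\epsilon>0$, a deterministic polynomial-time algorithm uses at most $(1+\epsilon)m$ sinks and achieves $1-\epsilon$ times the optimal lifetime for $m$ sinks. Batteries, data rates, and node density are arbitrary. The result extends to quasi unit disk graphs with any fixed parameter above $1/\sqrt2$ and, unless P = NP, fails for every parameter below $1/\sqrt2$. No spare sink is needed if, in addition, sinks stay at nodes and the neighbors of each node have in total at most a constant times its relaying capacity.

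**Index Terms**—Approximation scheme, lifetime, local search, sink mobility, wireless sensor networks (WSNs).

## I. INTRODUCTION

The nodes around a sink of a wireless sensor network (WSN) relay the data of all other nodes, so they are the first to exhaust their batteries. Occasionally relocating the sinks spreads this burden. Luo and Hubaux [1] formalized the joint choice of sink locations, pause times, and routes as the *maximizing network lifetime* (MNL) problem. They proved it NP-hard and reduced its approximation to a median problem with weights on the nodes. Invoking the algorithm of Arya *et al.* [2], they stated the ratio $(3+\omega)(1-\epsilon)^{-2}$ for arbitrarily small $\omega,\epsilon>0$.

Metric $k$-median now has much better algorithms, so it is tempting to substitute one of them for [2]. However, the median problem arising from MNL is not metric. A sink takes over the work of the node at which it stands, which [1] calls the *substitution effect*. Reaching a node may therefore be cheap even though passing through it is very expensive. We show that this effect rules out every constant ratio unless P = NP.

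We therefore ask how little must be conceded to come arbitrarily close to the optimal lifetime. Our contributions are as follows; the hardness statements assume P ≠ NP.

- We prove that MNL has no $n^{1-\eta}$-approximation, even for identical nodes in a unit disk graph (Theorem 1).
- As our main result, we achieve $1-\epsilon$ times the optimal $m$-sink lifetime with $\lfloor(1+\epsilon)m\rfloor$ sinks in connected quasi unit disk networks of parameter $\varrho>1/\sqrt2$ (Theorem 2). The time is polynomial when $\epsilon$, $\varrho$, and a bound on the ratio of reception to transmission energy are fixed. The constant $1/\sqrt2$ cannot be lowered (Theorem 1).
- In the same networks, we achieve the factor $1-\epsilon$ with exactly $m$ sinks if the sinks stay at nodes and a local capacity ratio $\sigma$ is bounded (Theorem 3). For identical nodes, $\sigma$ is the maximum degree.
- For identical nodes in arbitrary connected undirected networks of maximum degree $\Delta$, with sinks at nodes and a bounded energy ratio, we show that the best ratio with exactly $m$ sinks is $\Theta(\Delta)$ (Theorem 1 and Proposition 2).

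Section II discusses earlier work, and Sections III and IV give the model and the problem. Section V proves the lower bounds. Sections VI and VII present the algorithms with and without spare sinks, and Section VIII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

### A. Lifetime with Several Mobile Sinks

Gandham *et al.* [3] reposition several sinks one period at a time. Liang and Luo [4] study a variant with limits on hop counts and travel distances. The work closest to ours is [1], whose model we keep. We also keep its reduction to a pricing problem, which builds on the method of Garg and Könemann [5]. What we replace is the algorithm for that pricing problem.

### B. Median Problems and Local Search

Recent preprints lower the ratio for metric $k$-median to $1.95$ [6] and to $1+2/e+\epsilon$ [7]. For nonmetric costs, Young [8] matches the optimal $k$-median cost with at most $(1+2\ln(n/k))k$ centers. Combined with Lemma 1 below, this gives near-optimal lifetime with $(1+2\ln(n/m))m$ sinks in any network. We know of no better guarantee for arbitrary $m$ in the literature, even for unit disk networks.

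Local search yields approximation schemes for $k$-median in minor-free metrics, by Cohen-Addad, Klein, and Mathieu [9], and in doubling metrics, by Friggstad, Rezapour, and Salavatipour [10]. A quasi-polynomial scheme is known for facility location in the shortest-path metric of a unit disk graph [11]. These results do not cover our costs, which have arbitrary node weights and are not metric.

We borrow several ideas from this literature. Analyzing local search through the divisions of Frederickson [12] goes back to [13], [14]. Measuring scale by the distance between the two solutions being compared comes from [10], and balancing exchanges by grouping them comes from [15]. Appendix C adapts the isolation and deletion argument of [9]. The role of $1/\sqrt2$ for crossing links is known from geometric routing [16]. Our main technical addition is Proposition 1. It builds a planar graph from node weights divided by their local scale, and turns separators of that graph into a few auxiliary sinks.

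## III. SYSTEM MODEL

A network has a set $V$ of $n$ nodes and $m$ sinks, where $1\le m<n$. All numerical data are rational. We assume the following.

- A) The links between nodes form a connected undirected graph.
- B) Sinks occupy locations in a finite set $\Lambda\supseteq V$ and move in negligible time. A location outside $V$ has an incoming link from at least one node and never relays. The case $\Lambda=V$ is *on-graph* mobility.
- C) Node $i$ has energy $E_i>0$ and generates data at rate $\lambda_i>0$. It spends $e_i^{\rm tx}>0$ per unit sent and $e^{\rm rx}\ge0$ per unit received.
- D) A node spends no energy while it hosts a sink.
- E) Data may be split among paths and delivered to any sink. Link rates are not binding.

This is the model analyzed in [1], specialized to symmetric links and connected networks. For $0<\varrho\le1$, the network is a *$\varrho$-quasi unit disk graph* ($\varrho$-QUDG) [16] if $\Lambda$ can be placed in the plane so that every link has length at most 1 and any two nodes within distance $\varrho$ are linked. Unit disk graphs have $\varrho=1$.

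Let $u_i=E_i/(e_i^{\rm tx}+e^{\rm rx})$ be the *relaying capacity* of node $i$. Our running times depend on

$$\kappa=\max_{i\in V}\frac{e_i^{\rm tx}+e^{\rm rx}}{e_i^{\rm tx}},\qquad \sigma=\max_{i\in V}\frac1{u_i}\sum_{j\in V\text{ linked to }i}u_j .$$

*Remarks:* The experiments of [1] have $\kappa=2$. A node of least capacity shows that $\sigma\ge1$. Our algorithms use only the graph, and coordinates appear only in the analysis.

## IV. PROBLEM FORMULATION

### A. Network Lifetime

A *layout* is a nonempty set $S\subseteq\Lambda$ of sink locations. A *schedule with $m$ sinks* is a finite list of epochs. Each epoch has a duration, a layout of size at most $m$, and a flow delivering all generated data to that layout. Over all epochs, node $i$ may spend at most $E_i$.

The *lifetime* is the total duration, and MNL asks for its maximum $T^*(m)$. Adding a sink never increases consumption, so requiring exactly $m$ sinks gives the same optimum.

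### B. The Pricing Problem

Given energy prices $p_i>0$, put $w(i)=p_i(e_i^{\rm tx}+e^{\rm rx})$ and $a(i)=p_ie_i^{\rm tx}$. On a path from a node $x$ to a location $f$, we call every vertex except $f$ *paid*. Let $d(x,f)$ be the least total weight $w$ of the paid nodes on such a path. Thus $d(x,x)=0$, and $d(x,f)\le d(x,y)+d(y,f)$ for every node $y$.

The source does not receive its own data, so the price of delivering one unit is

$$c(x,f)=d(x,f)-w(x)+a(x)\quad(x\ne f),\qquad c(x,x)=0 .$$

In particular, $c\le d\le\kappa c$. Write $d(x,S)$ and $c(x,S)$ for the minima over $f\in S$, and let

$$C(S)=\sum_{x\in V}\lambda_x\,c(x,S).$$

Decompose the flow of an epoch into paths and stop each path at its first sink. This shows that an epoch with layout $S$ and duration $t$ consumes energy of total price at least $tC(S)$. Summing over an optimal schedule gives

$$\min_{|S|=m}C(S)\le\frac{\sum_ip_iE_i}{T^*(m)}.\tag{1}$$

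The following lemma restates the reduction of [1], [5] so as to allow additional sinks.

*Lemma 1:* Let $m\le m'<n$ and $0<\epsilon<1/2$. Suppose that, for all positive prices, an oracle returns a layout $S$ with $|S|\le m'$ and $C(S)\le\alpha\sum_ip_iE_i/T^*(m)$. Then $O(\epsilon^{-2}n\log n)$ oracle calls and polynomial further work give a schedule with $m'$ sinks and lifetime at least $(1-2\epsilon)T^*(m)/\alpha$.

*Proof:* See Appendix A. ■

## V. HARDNESS OF THE PROBLEM

*Theorem 1:* Assume P ≠ NP. There is a constant $\epsilon_0>0$ such that the following hold for every fixed $\eta\in(0,1)$, even with identical nodes, $\kappa=2$, and on-graph mobility.

- (a) On unit disk graphs, MNL has no polynomial-time $n^{1-\eta}$-approximation.
- (b) On graphs of maximum degree at most $\Delta$, for any $\Delta\ge3$, MNL has no polynomial-time $(\epsilon_0\Delta/20)$-approximation.
- (c) On $\varrho$-QUDGs with any fixed $\varrho<1/\sqrt2$, no polynomial-time algorithm always achieves lifetime $n^{\eta-1}T^*(m)$ with $\lfloor(1+\epsilon_0)m\rfloor$ sinks.

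*Proof:* We reduce from VERTEX COVER. It is NP-hard on planar graphs of maximum degree 3 [17]. For some $\epsilon_0>0$, it is NP-hard to approximate within $1+\epsilon_0$ on cubic graphs [18]. In both cases we may assume that the graph is connected.

Given a connected graph $H$ with vertex set $U$, create one node, a *gate*, for each vertex. Replace each edge by a *chain* of between 1 and $\ell$ *pools*, each consisting of $q$ nodes. Link nodes in the same pool or in consecutive pools. Link the two gates of the edge to all nodes of the first and last pool, respectively. Set $E_i=\lambda_i=1$ and $e_i^{\rm tx}=e^{\rm rx}=1/2$. We may take $m$ to be the vertex cover number of $H$, since the reduction can try every value and keep the smallest cover found.

Keep the sinks on a minimum cover. Let each chain send its data to a covering gate along $q$ parallel paths, and let each gate outside the cover use one of its chains. No node relays at a rate above $\ell$, so $T^*(m)\ge1/(2\ell)$.

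For any layout $S$, let $t(S)$ count the edges of $H$ whose chain and two gates contain no sink. Move each sink in a chain to one of its gates, and add one end of each counted edge. This gives a vertex cover of size at most $|S|+t(S)$. The data of a counted chain must be relayed by its gates, so the gates together consume power at least $q\,t(S)$. Hence every schedule of lifetime $T$ has an epoch with

$$t(S)\le |U|/(qT).\tag{2}$$

For (b), take $H$ cubic, $\ell=1$, and $q=\lfloor\Delta/3\rfloor\ge\Delta/5$. The network has maximum degree $3q$, and $|U|\le2m$. By (2), an $\alpha$-approximation yields an epoch with $t(S)\le4\alpha m/q$. This is at most $\epsilon_0m$ when $\alpha\le\epsilon_0\Delta/20$, which contradicts [18].

For (a) and (c), let $N\ge3$ be the number of gates and pools, and take $q=N^{\lceil4/\eta\rceil}$. Then $q\le n\le qN$. If $T\ge n^{\eta-1}T^*(m)$, the right side of (2) is at most $2N^3/n^\eta<1$. We thus obtain a vertex cover no larger than the number of sinks used. It remains to place the networks in the plane.

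For (a), we use the standard grid construction [19]. Draw a planar graph of maximum degree 3 on a polynomial-size grid, with its edges as internally disjoint grid paths, and scale by 8. On each path choose one scaled grid edge, with local coordinates $(0,0),\dots,(8,0)$, and replace $(4,0)$ by $(3,1),(4,1),(5,1)$. Each path now has $8j+2$ steps for some $j$. Make its points gates and pools alternately, starting with a gate.

The resulting $H$ subdivides that edge $4j$ times, which raises the vertex cover number by exactly $2j$. Consecutive points are at distance 1, and all other pairs are at distance at least $\sqrt2$. Scale by $0.9$ and place each pool within $0.01$ of its point. The network is now a unit disk graph with $\ell=1$.

For (c), number the vertices and edges of a cubic graph $H$ from 1, and put gate $j$ at $(4j,0)$. Give it three columns, with abscissas $4j-\frac12$, $4j+\frac12$, $4j+\frac32$ and points at heights $\frac12,\frac32,\dots$. The first two columns are entered directly from the gate, and the third through $(4j+1,0)$. The chain of edge $k$ uses one column at each end, up to height $k-\frac12$, and the integer points at height $k$ between these columns. Different edges use different columns.

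All points used are distinct members of $\mathbb Z^2\cup(\mathbb Z+\frac12)^2$, so they are at least $1/\sqrt2>\varrho$ apart. Consecutive points are at most 1 apart. Shrinking slightly and placing each pool close to its point gives a $\varrho$-QUDG. ■

*Remarks:* Part (a) does not conflict with Proposition 4 of [1], which is conditional on an approximate oracle. It does rule out, unless P = NP, the constant ratio inferred in the remark following that proposition. Metric algorithms need the inequality $c(x,f')\le c(x,f)+c(x',f)+c(x',f')$. This can fail by an arbitrary factor, because the right side need not include $w(f)$.

## VI. MAXIMIZING NETWORK LIFETIME WITH A FEW SPARE SINKS

### A. The Local Search Oracle

The oracle has parameters $m'<n$, $\epsilon$, and $\xi$. It starts with any layout $L$ of size $m'$ and looks for a layout $S$ with

$$|S|\le m',\qquad|S\triangle L|\le\xi,\qquad C(S)<\Bigl(1-\frac{\epsilon}{2n}\Bigr)C(L).$$

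If one exists, it replaces $L$ by $S$, adds arbitrary locations to restore the size $m'$, and repeats. Otherwise it returns $L$.

Every cost encountered lies between $\min_x\lambda_xa(x)$ and $\sum_x\lambda_x\sum_yw(y)$. The number of iterations is therefore polynomial in the input length and $1/\epsilon$. Each iteration examines $|\Lambda|^{O(\xi)}$ layouts.

For layouts $L$ and $O$, let $l(x)\in L$ and $o(x)\in O$ be locations minimizing $c(x,\cdot)$, with costs $l_x$ and $o_x$. They also minimize $d(x,\cdot)$. An *$(\epsilon,\xi)$-exchange family* for $(L,O)$ is a partition of $L\cup O$ into parts $P$, each with a layout $S_P$, such that:

- (E1) $|S_P|\le|L|$ and $|S_P\triangle L|\le\xi$;
- (E2) $S_P\supseteq(L\setminus P)\cup(O\cap P)$;
- (E3) $c(x,S_P)\le\max(l_x,o_x)+\epsilon(l_x+o_x)$ for every node $x$.

If $|O|\le|L|$ and $|L|+|O|\le\xi$, a single part with $S_P=O$ is such a family. We call it the *trivial family*.

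*Lemma 2:* If the oracle returns $L$, $|O|\le|L|$, and $(L,O)$ has an $(\epsilon,\xi)$-exchange family, then $(1-2\epsilon)C(L)\le(1+\epsilon)C(O)$.

*Proof:* Fix $x$ and sum $c(x,S_P)-l_x$ over the parts. By (E2), a part not containing $l(x)$ contributes at most 0, and the part containing $o(x)$ contributes at most $o_x-l_x$. If $l(x)$ and $o(x)$ lie in different parts, (E3) bounds the contribution of these two parts by

$$\max(l_x,o_x)-l_x+\epsilon(l_x+o_x)+\min(0,o_x-l_x).$$

In either case the sum is at most $o_x-l_x+\epsilon(l_x+o_x)$. Therefore

$$\sum_P\bigl(C(S_P)-C(L)\bigr)\le(1+\epsilon)C(O)-(1-\epsilon)C(L).$$

There are at most $2n$ parts. By (E1) and the stopping rule, the left side is at least $-\epsilon C(L)$. ■

### B. The Approximation Scheme

From here on, hidden constants may depend on $\varrho$.

*Proposition 1:* Fix $\varrho>1/\sqrt2$. For $\epsilon,\beta\in(0,1/2)$ there is $\xi=(\kappa/(\epsilon\beta))^{O(1)}$ with the following property. In a connected $\varrho$-QUDG with any positive prices, every pair of layouts with $|O|+\beta|L\cup O|\le|L|$ has an $(\epsilon,\xi)$-exchange family.

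*Proof:* See Appendix B. ■

*Theorem 2:* Fix $\varrho>1/\sqrt2$. Given a connected $\varrho$-QUDG and $\epsilon\in(0,1/2)$, a deterministic algorithm finds a schedule with $\lfloor(1+\epsilon)m\rfloor$ sinks and lifetime at least $(1-\epsilon)T^*(m)$. Its running time is $|\Lambda|^{(\kappa/\epsilon)^{O(1)}}$ times a polynomial in the input length.

*Proof:* By rescaling $\epsilon$, it suffices to achieve lifetime $(1-O(\epsilon))T^*(m)$ for $\epsilon\le1/10$. Let $m'=\lfloor(1+\epsilon)m\rfloor$. If $m'\ge n$, place a sink at every node, and no energy is spent.

Otherwise, let $L$ be the output of the oracle, and let $O$ minimize $C$ among layouts of size $m$. If $\epsilon m<1$, the trivial family applies with $\xi\ge2/\epsilon$. If $\epsilon m\ge1$, then

$$|L|-|O|=\lfloor\epsilon m\rfloor\ge\epsilon m/2\ge(\epsilon/6)|L\cup O|,$$

so Proposition 1 applies with $\beta=\epsilon/6$. By Lemma 2 and (1), the oracle satisfies Lemma 1 with $\alpha=(1+\epsilon)/(1-2\epsilon)$. ■

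*Remarks:* The bound on the number of sinks holds in every epoch, and off-graph locations are allowed. Unless P = NP, the spare sinks cannot be dropped, by Theorem 1(a), and $1/\sqrt2$ cannot be lowered, by Theorem 1(c).

## VII. MAXIMIZING NETWORK LIFETIME WITH EXACTLY $m$ SINKS

The hard instances of Theorem 1(a) have gates whose neighbors can deliver far more data than a gate can relay. The parameter $\sigma$ measures this imbalance. Throughout this section, $\Lambda=V$.

### A. Smoothing the Prices

Define $D(x,y)=d(x,y)+w(y)$ for $x\ne y$, and $D(x,x)=0$. Since $D$ counts both ends of a path, it is a metric. Concatenating paths gives

$$c(x,f')\le c(x,f)+D(f,f').\tag{3}$$

*Lemma 3:* Let $0<\gamma<1/\sigma$. From any positive prices $p$, one can compute in polynomial time prices $p'\ge p$ with $\sum_ip_i'E_i\le(1-\gamma\sigma)^{-1}\sum_ip_iE_i$, under which

$$c\le D\le\mu c,\qquad\text{where }\mu=\kappa(1+1/\gamma).\tag{4}$$

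*Proof:* Let $w'(i)=\max_j\gamma^{\mathrm{hop}(i,j)}w(j)$, where hop is the hop distance, and let $p_i'=w'(i)/(e_i^{\rm tx}+e^{\rm rx})$. By induction on $k$, the nodes exactly $k$ hops from $j$ have total capacity at most $\sigma^ku_j$. Thus

$$\sum_ip'_iE_i=\sum_iu_iw'(i)\le\sum_ju_jw(j)\sum_{k\ge0}(\gamma\sigma)^k=\frac{\sum_jp_jE_j}{1-\gamma\sigma}.$$

The new weights of linked nodes differ by a factor of at most $1/\gamma$. Applying this to the last link of a shortest path gives $D\le(1+1/\gamma)d\le\mu c$. Finally, $c\le d\le D$. ■

Lowering prices cannot increase $C$. By (1), an $\alpha$-approximate minimizer of $C$ under $p'$ therefore satisfies Lemma 1 under $p$, with ratio $\alpha/(1-\gamma\sigma)$.

### B. The Approximation Guarantees

*Proposition 2:* With on-graph mobility, MNL has a polynomial-time $O(\kappa\sigma)$-approximation on every connected undirected network.

*Proof:* Apply Lemma 3 with $\gamma=1/(2\sigma)$, and run the algorithm of [2] on the metric $D$ with demands $\lambda_x$. By (4), its output minimizes $C$ within a factor $O(\mu)=O(\kappa\sigma)$. Now apply Lemma 1. ■

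Theorem 1(b) shows that the linear dependence on $\sigma$ is necessary in general graphs. In geometric networks, it can be moved from the ratio to the running time.

*Theorem 3:* Fix $\varrho>1/\sqrt2$. Given a connected $\varrho$-QUDG with on-graph mobility and $\epsilon\in(0,1/2)$, a deterministic algorithm finds a schedule with $m$ sinks and lifetime at least $(1-\epsilon)T^*(m)$. Its running time is $n^{(\kappa\sigma/\epsilon)^{O(1)}}$ times a polynomial in the input length.

*Proof:* See Appendix C. ■

## VIII. CONCLUSION

The substitution effect makes MNL hard to approximate even in unit disk networks. When $\kappa$ is bounded, however, connected unit disk networks admit near-optimal schedules in polynomial time under either of two conditions: an arbitrarily small fixed fraction of spare sinks, or on-graph mobility with bounded $\sigma$.

The exponents in our running times are large, and we make no claim of practical efficiency. We leave open the boundary case $\varrho=1/\sqrt2$ and whether the dependence on $\kappa$ can be removed.

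## APPENDIX A
## PROOF OF LEMMA 1

Start with $y_i=1$ and $U_i=0$ for every node. In each round, call the oracle with $p_i=y_i/E_i$ and route each node's data along a cheapest path to the returned layout $S$. The resulting powers $\pi_i$ satisfy $\sum_ip_i\pi_i=C(S)$, and some $\pi_i$ is positive because $m'<n$.

Add an epoch of duration $\tau=\min_{i:\pi_i>0}E_i/\pi_i$. Increase $U_i$ by $\tau\pi_i/E_i$, and multiply $y_i$ by $1+\epsilon\tau\pi_i/E_i$. Stop when $U_{\max}=\max_iU_i\ge\epsilon^{-2}\ln n$.

Some $U_i$ grows by 1 in each round, which bounds the number of rounds. Each update factor has polynomial bit length, and hence so do the prices.

A round multiplies $\sum_iy_i$ by at most $1+\epsilon\alpha\tau/T^*(m)$. Also $y_i\ge(1+\epsilon)^{U_i}$, because $1+\epsilon z\ge(1+\epsilon)^z$ for $z\in[0,1]$. The total duration $T$ therefore satisfies

$$U_{\max}\ln(1+\epsilon)\le\ln n+\epsilon\alpha T/T^*(m).$$

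Dividing all durations by $U_{\max}$ gives a feasible schedule with lifetime

$$\frac T{U_{\max}}\ge\frac{\ln(1+\epsilon)-\epsilon^2}{\epsilon\alpha}\,T^*(m)\ge\frac{1-2\epsilon}{\alpha}\,T^*(m).$$

Q.E.D.

## APPENDIX B
## PROOF OF PROPOSITION 1

We split $F=L\cup O$ into small groups. Each group receives a few auxiliary sinks, called *guards*, which serve the nodes that would otherwise be harmed when the group is exchanged. The construction is used only in the analysis.

### 1) Local scales

Put $\nu=\epsilon/\kappa$, and define the *scale* of a node by

$$h(x)=\max\{d(x,L),d(x,O)\}.$$

Then $h(x)=0$ exactly when $x\in L\cap O$, and $h(y)\le d(y,x)+h(x)$ for all nodes $x,y$. When $h(y)>0$, put $\hat w(y)=w(y)/h(y)$.

For each $x$ with $h(x)>0$, fix shortest paths from $x$ to $l(x)$ and to $o(x)$. At least one of them is nontrivial. The *paid nodes of $x$* are the paid nodes of these two paths. Each such node $y$ satisfies

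$$d(x,y)+w(y)\le h(x),\qquad h(y)\le2h(x).\tag{5}$$

The second inequality holds because reversing the path gives $d(y,x)\le h(x)$.

Call $x$ *regular* if $h(x)>0$ and all its paid nodes have $h(y)\ge\nu h(x)/2$. For regular $x$, the values $\hat w$ of the paid nodes on either path sum to at most $2/\nu$.

### 2) A plane graph

Choose a constant $\zeta>0$ with $(1+2\zeta)/\sqrt2+2\zeta\le\varrho$, and partition the plane into square *cells* of diameter $\zeta$. Any two nodes in one cell are linked. In each cell that meets $V\cup F$, choose an *anchor* point, with no three anchors collinear.

Join the anchors of two distinct cells by a *segment* if some link within $V\cup F$ has one end in each cell. Segments have Euclidean length at most $1+2\zeta$, so each meets $O(1)$ others. We need the following property.

(P) If two segments meet, then there are an end cell of the first and an end cell of the second such that any two nodes, one from each cell, are equal or linked.

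This is clear if the segments share an anchor. Otherwise they are the diagonals of a convex quadrilateral. One of its angles is at least $90^\circ$, so the shorter side at that angle has length at most $(1+2\zeta)/\sqrt2$. This side joins an anchor of each segment, and nodes in these two cells are within distance $\varrho$.

Let $\Pi$ be the plane graph whose vertices are the anchors and crossing points, and whose edges are the resulting pieces of segments. Each segment has at most $B=O(1)$ pieces.

The *cost* of a segment is the minimum of $\hat w(y)+\hat w(y')$ over linked nodes $y,y'$ of positive scale, one in each end cell. We fix a minimizing pair as its *representatives*. If no such pair exists, the cost is infinite. Each piece is given the full cost of its segment, and distances in $\Pi$ refer to these costs.

The *terminals* are the anchors of cells that meet $F$, together with all vertices on segments incident with those anchors. Their set $\mathcal T$ has size $O(|F|)$.

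Map the vertices on the two paths of $x$ to their anchors, and map steps between different cells to segments. This gives a walk in $\Pi$ from the anchor of $l(x)$ to the anchor of $o(x)$, which we call the *trail* of $x$. The last step of each path maps entirely into $\mathcal T$. If $x$ is regular, the earlier steps of that path cost at most $2B\cdot2/\nu$ in total. Thus the trail of a regular node stays within distance $R=4B/\nu$ of $\mathcal T$.

### 3) Clusters and guards

Keep only the vertices of $\Pi$ within distance $R$ of $\mathcal T$, and take a shortest-path forest rooted at $\mathcal T$. Put $\theta=\nu/4$. Cut every forest edge that touches a root or whose ends have different values of $\lfloor\mathrm{dist}(\cdot,\mathcal T)/\theta\rfloor$.

We call the resulting subtrees *clusters*. Each terminal is a cluster by itself. Within a cluster, every vertex is joined to the *top* vertex, the one nearest the root, by a path of cost less than $\theta$.

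Contracting the clusters in the retained part of $\Pi$ gives a planar graph $\Pi'$. Every vertex of $\Pi'$ is within

$$r=\lfloor R/\theta\rfloor+1=O(\nu^{-2})$$

hops of a terminal.

For a cluster $K$ with top $z$, consider the cells that contain a node and whose anchors are within Euclidean distance $1+2\zeta$ of $z$. Choose one node from each. These $O(1)$ nodes form the guard set $X(K)$.

*Claim:* If $x$ is regular and its trail meets $K$, then $d(x,X(K))\le(1+\nu)h(x)$.

*Proof:* Let $v\in K$ lie on the trail. Suppose first that $v=z$. Every step has a paid end, so some paid node $y$ of $x$ has its anchor within $1+2\zeta$ of $z$. The guard in that cell equals $y$ or is linked to it. By (5), $d(x,X(K))\le h(x)$.

Suppose now that $v\ne z$. Then $v$ is not a terminal, so it lies on the segment of a step whose two ends are both paid. Let $Q$ be the set of representatives of the segments along the cluster path from $v$ to $z$. Then $\sum_{q\in Q}\hat w(q)<\theta$.

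By (P), $Q$ induces a connected subnetwork, and some node of $Q$ equals or is linked to a paid node $y$ of $x$. A representative of the last segment shares its cell with a guard. Writing $W=\sum_{q\in Q}w(q)$, we obtain from (5)

$$d(x,X(K))\le h(x)+W.$$

Each $q\in Q$ can reach $y$ while paying only for nodes of $Q$, so $h(q)\le W+h(y)\le W+2h(x)$. Consequently,

$$W=\sum_{q\in Q}\hat w(q)h(q)\le\theta\,(W+2h(x)).$$

Since $\theta\le1/2$, this gives $W\le4\theta h(x)=\nu h(x)$. ■

### 4) Regions

A planar graph in which every vertex is within $r\ge1$ hops of one of $k$ terminals has branchwidth, and hence treewidth, $O(r\sqrt k)$ [20]. Apply the balanced separator property of tree decompositions [21]. For some $\psi=O(r)$, the vertex set can then be written as $A_1\cup A_2$ so that:

- no edge joins $A_1\setminus A_2$ to $A_2\setminus A_1$;
- each of these two differences contains at most $2k/3$ terminals;
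- $|A_1\cap A_2|\le\psi\sqrt k$.

Let $s\ge900\psi^2$ be a parameter. Starting with $\Pi'$, split any graph having more than $s$ terminals into the subgraphs induced by $A_1$ and $A_2$, and declare the vertices of $A_1\cap A_2$ terminals in both. The $r$-hop condition is preserved, because a path leaving one side first meets $A_1\cap A_2$. The new terminal counts satisfy

$$k/3\le k_1,k_2\le0.7k,\qquad k\le k_1+k_2\le k+2\psi\sqrt k .$$

In particular, the recursion terminates, and $\sqrt{k_1}+\sqrt{k_2}\ge1.39\sqrt k$.

For a graph with $k\ge s/3$ terminals, the separators in its recursion have total size at most $4\psi(2k/\sqrt s-\sqrt k)$. Indeed, this bound is nonnegative, which settles the case $k\le s$. For $k>s$, induction gives the bound

$$\psi\sqrt k+4\psi\Bigl(\frac{2k+4\psi\sqrt k}{\sqrt s}-1.39\sqrt k\Bigr)\le4\psi\Bigl(\frac{2k}{\sqrt s}-\sqrt k\Bigr),$$

where we used $\psi/\sqrt s\le1/30$.

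Call the final subgraphs *regions*, and call a vertex *shared* if it lies in more than one region. Every vertex and edge of $\Pi'$ lies in a region. A shared vertex is a terminal of every region containing it, so each region has at most $s$ vertices that are shared or in $\mathcal T$.

A vertex lying in $j\ge2$ regions occurs in $j-1\ge j/2$ separators. The number of incidences between regions and shared vertices is therefore at most $16\psi|\mathcal T|/\sqrt s$.

### 5) Groups

Let $M$ be a positive integer parameter, and call a cell *crowded* if it contains more than $M$ elements of $F$. We partition $F$ into groups $F_i$, each with a guard set $X_i$, as follows.

- Split the elements of each crowded cell into groups of size between $M$ and $2M$. Each such group receives the guards of the cell's anchor, which is a singleton cluster.
- Assign every other cell that meets $F$ to one region containing its anchor. The elements assigned to a region, if there are any, form one group. This group receives the guards of all shared vertices and all anchors of crowded cells in that region.

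There are at most $|F|/M$ crowded cells and at most $|F|/M$ groups of the first kind. Hence $\sum_i|X_i|=O(\psi|F|/\sqrt s+|F|/M)$. Choose $M=\Theta(1/\beta)$ and $s=\Theta(\psi^2/\beta^2)$ so that

$$\sum_i|X_i|\le\beta|F|.\tag{6}$$

Every group then has $|F_i|+|X_i|\le b$, for an integer $b=O(sM)=O(\nu^{-4}\beta^{-3})$.

We next show that, for regular $x$,

$$l(x)\in F_i\ \text{ and }\ o(x)\notin F_i\quad\Longrightarrow\quad d(x,X_i)\le(1+\nu)h(x).\tag{7}$$

By the Claim, it suffices to find a cluster on the trail whose guards belong to $X_i$. For a group of the first kind, take the start of the trail.

For a group of the second kind, the trail starts in the corresponding region. If it meets a shared vertex of that region, take that vertex. Otherwise it never leaves the region, and the anchor of $o(x)$ belongs to this region only. Since $o(x)\notin F_i$, its cell must be crowded, and we take its anchor. This proves (7).

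### 6) The cost of an exchange

For a set $I$ of group indices, let $F_I$ and $X_I$ be the corresponding unions, and put

$$S_I=(L\setminus F_I)\cup(O\cap F_I)\cup X_I .$$

We prove that $d(x,S_I)\le(1+\nu)h(x)$ for every node $x$, by induction in increasing order of scale.

- If $h(x)=0$, then $x\in L\cap O\subseteq S_I$.
- If $x$ is regular, then $S_I$ contains $l(x)$ or $o(x)$, or else (7) applies for some $i\in I$.
- Otherwise, $x$ has a paid node $y$ with $h(y)<\nu h(x)/2$. By induction,
$$d(x,S_I)\le d(x,y)+(1+\nu)h(y)\le(1+\nu)h(x).$$

This implies (E3). There is nothing to prove if $x\in S_I$. Otherwise choose $Y\in\{L,O\}$ with $d(x,Y)=h(x)>0$. Subtracting $w(x)-a(x)$ from the bound just proved gives

$$c(x,S_I)\le c(x,Y)+\nu\,d(x,Y)\le(1+\epsilon)\,c(x,Y).$$

### 7) The size of an exchange

Let $z_i=|O\cap F_i|+|X_i|-|L\cap F_i|$. These integers lie in $[-b,b]$. By (6) and the hypothesis of the proposition, their sum is at most 0. We partition them into *bundles* of at most $2b$ entries, each with nonpositive sum.

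If no entry is positive, use singletons. Otherwise list entries one at a time. Take an unused positive entry when the running sum is at most 0, and an unused negative entry when it is positive. A negative entry is always available when needed, because the total is nonpositive. All running sums, including the initial 0, lie in $\{1-b,\dots,b\}$.

If the list reaches $2b$ entries, two running sums coincide. The entries between them form a bundle of sum 0, which we remove before starting again. If the list stops earlier, it contains all positive entries and has nonpositive sum. It then forms one bundle, and the remaining entries form singletons.

For each bundle $I$, take the part $F_I$ with the layout $S_I$. Then $|S_I|\le|L|+\sum_{i\in I}z_i\le|L|$ and $|S_I\triangle L|\le2b^2$. Thus (E1) holds with $\xi=2b^2$. Property (E2) holds by definition, and (E3) was proved in step 6. Q.E.D.

## APPENDIX C
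## PROOF OF THEOREM 3

We may assume $\epsilon\le1/10$ and rescale it at the end. Before each oracle call, smooth the prices by Lemma 3 with $\gamma=\epsilon/\sigma$. Then (4) holds with $\mu=O(\kappa\sigma/\epsilon)$.

Run local search with $m'=m$. Let $L$ be its output, and let $O$ be a cheapest layout of size $m$. By Lemmas 1 and 3, it suffices to prove $C(L)\le(1+O(\epsilon))C(O)$ for some $\xi=(\mu/\epsilon)^{O(1)}$. The trivial family handles $m=1$, so assume $m\ge2$.

### 1) Isolated pairs

Put $\phi=\epsilon/(4\mu)$. For $f\in O$, define

$$g(f)=D(f,O\setminus\{f\}),\qquad\lambda(f)=\sum_{x:\,o(x)=f}\lambda_x,\qquad\Gamma(f)=\sum_{x:\,o(x)=f}\lambda_x(l_x+o_x).$$

Here $\lambda(f)>0$ because $o(f)=f$. Call $f$ *cheap* if $\lambda(f)g(f)\le(\mu/\phi)\Gamma(f)$, and let $k$ be the number of cheap sinks.

By (4), $D(f,L)\le\mu(l_x+o_x)$ whenever $o(x)=f$. Averaging over these nodes shows that a sink $f$ that is not cheap satisfies

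$$D(f,L)\le\mu\Gamma(f)/\lambda(f)<\phi\,g(f).$$

The open $D$-balls of radius $g(f)/2$ around the sinks $f\in O$ are disjoint. Call $f$ *isolated* if it is not cheap and its ball contains exactly one element $f'$ of $L$. We then call $\{f,f'\}$ a *pair*, allowing $f=f'$. Pairs are disjoint, and each contains exactly one element of $L$ and one of $O$.

Suppose that $i$ sinks of $O$ are isolated and $j$ are neither isolated nor cheap. Each ball of the latter kind contains at least two elements of $L$, so $i+2j\le m=i+j+k$. The number $\bar m=j+k$ of nonisolated sinks is thus at most $2k$.

### 2) Freeing sinks

Let each $f\in O$ point to a nearest other element of $O$. A loopless digraph of outdegree one is properly 3-colorable, and some color class contains at least $k/3$ cheap sinks.

Put $\delta=\epsilon\phi/(3\mu)$. From that class, delete the $\lfloor\delta k\rfloor$ cheap sinks with the smallest values of $\lambda(f)g(f)$. Call the remaining layout $\tilde O$. Every deleted sink points to a surviving one, so (3) gives

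$$C(\tilde O)\le C(O)+3\delta\,\frac\mu\phi\sum_{f\in O}\Gamma(f)=C(O)+\epsilon\bigl(C(L)+C(O)\bigr).\tag{8}$$

No isolated sink has been deleted. Let $\tilde o(x)$ be a cheapest sink of $\tilde O$ for $x$, with cost $\tilde o_x$.

Suppose that exactly one of $l(x)$ and $\tilde o(x)$ lies in the pair $\{f,f'\}$. That one is within distance $g(f)/4$ of $f$, while the other is at distance at least $g(f)/2$. Hence $g(f)/4\le D(l(x),\tilde o(x))\le\mu(l_x+\tilde o_x)$, and

$$D(f,f')\le\phi\,g(f)\le\epsilon(l_x+\tilde o_x).\tag{9}$$

### 3) An exchange family for $(L,\tilde O)$

Make each pair a part, with layout $(L\setminus\{f'\})\cup\{f\}$. Let $L_1$ and $O_1$ consist of the elements of $L$ and $\tilde O$ outside all pairs. Their sizes are $\bar m$ and $\bar m-\lfloor\delta k\rfloor$.

If $\bar m>0$, both sets are nonempty, and $(L_1,O_1)$ has an $(\epsilon,\xi)$-exchange family with $\xi=(\mu/\epsilon)^{O(1)}$:

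- If $\delta k<1$, then $|L_1|+|O_1|\le4k<4/\delta$, and the trivial family applies.
- If $\delta k\ge1$, then $\lfloor\delta k\rfloor\ge\delta k/2\ge(\delta/8)|L_1\cup O_1|$, and Proposition 1 applies with $\beta=\delta/8$.

Include the parts of this family, adding $L\setminus L_1$ to each of their layouts. Together with the pairs, they partition $L\cup\tilde O$ and satisfy (E1) and (E2).

By (E2), property (E3) needs checking only when $l(x)\in P$ and $\tilde o(x)\notin P$. There are three cases.

- $P$ is a pair $\{f,f'\}$. Then $f\in S_P$, and (3) and (9) give $c(x,f)\le l_x+\epsilon(l_x+\tilde o_x)$.
- $l(x)\in L_1$ and $\tilde o(x)=f$ is isolated. Then $f'\in S_P$, and (3) and (9) give $c(x,f')\le\tilde o_x+\epsilon(l_x+\tilde o_x)$.
- $l(x)\in L_1$ and $\tilde o(x)\in O_1$. Then $c(x,L_1)=l_x$ and $c(x,O_1)=\tilde o_x$, so (E3) for $(L_1,O_1)$ applies.

Lemma 2 now gives $(1-2\epsilon)C(L)\le(1+\epsilon)C(\tilde O)$. Combining this with (8), we obtain

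$$(1-3\epsilon-\epsilon^2)\,C(L)\le(1+\epsilon)^2\,C(O).$$

Q.E.D.
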